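\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Pc}{P_{\mathrm{c}}}
\newcommand{\Pac}{P_{\mathrm{c}}^{\mathrm{ac}}}
\newcommand{\supp}[1]{\mathrm{supp}(#1)}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{rmk}{Remark}
\newtheorem{Def}{Definition}

\begin{document}
\begin{frontmatter}

\title{Sparse approximate controllability of kinetic cooperative systems and the critical decay exponent 1/2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a cooperative system, each agent is pulled towards the velocities of the others. Such a crowd can be brought to approximate alignment by a bounded control acting on a small part of the population at a time. We ask which other states such a control can produce, when it has to work against the interactions.

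Suppose that the interaction rate at distance $r$ is at most $\phi(r)$, where $\phi$ is bounded, non-increasing and satisfies $\liminf_{r\to\infty}\phi(r)\int_0^r\phi=0$. We prove that every compactly supported crowd without atoms can then be steered, in large time, arbitrarily close to \textit{any} compactly supported distribution of positions and velocities. The controls are Lipschitz, arbitrarily weak and arbitrarily sparse, and the interactions need not be symmetric. Under the same assumption, the system with finitely many agents is exactly controllable by acting on one agent at a time.

For the Cucker--Smale model with non-increasing weight $\phi$, the condition is also necessary. When it fails, only the aligned states can be approached from every initial density by arbitrarily weak controls. For the weights $(1+r^2)^{-\beta/2}$ the condition reads $\beta>1/2$, whereas unconditional flocking holds up to $\beta=1$.
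\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{section:Intro}

A basic question in the control of crowds is to know which patterns a regulator with limited means can impose on a large group of interacting agents. For alignment models, one pattern is well understood. The finite-dimensional model of \cite{CS} can be driven to consensus, and to almost any prescribed consensus state, by acting on one agent at a time (see \cite{CFPT}). Its kinetic version can be driven to flocking by acting on a small part of the mass (see \cite{PRT}, and \cite{CPRT} for a Lyapunov approach). \cite{BR} obtained approximate alignment for all cooperative interactions, symmetric or not. \\
In these results the interactions help the regulator. They oppose it as soon as the target is not aligned, for instance when the crowd has to split into two streams or to rotate. They may then be far stronger than the control, and act on every agent while the control acts on a few. In this article we give a decay condition under which \textbf{every state can nevertheless be approached}, and we show that it is necessary and sufficient for the Cucker--Smale model.

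We consider $N$ identical agents with states $z_i=(x_i,v_i)\in\R^{2d}$, evolving according to
\begin{equation} \label{eq:finite}
\dot x_i=v_i , \quad \dot v_i=\frac1N\sum_{j=1}^N\psi(x_j-x_i,v_j-v_i)+u_i .
\end{equation}
Throughout the paper, $\psi$ is locally Lipschitz and \textit{cooperative}, that is
\begin{equation} \label{eq:coop}
\psi(x,v)=\xi(x,v)v , \qquad 0\le\xi(x,v)\le\phi(|x|),
\end{equation}
where $\phi$ is continuous and non-increasing on $[0,+\infty)$, with $L=\phi(0)>0$. The globally Lipschitz kernels of \cite{BR} satisfy \eqref{eq:coop} with a constant $\phi$. The \textit{Cucker--Smale model} is the case $\xi(x,v)=\phi(|x|)$. We set
\begin{equation} \label{eq:kappa}
\Phi(r)=\int_0^r\phi(s)\dd s , \qquad \kappa=\liminf_{r\to+\infty}\phi(r)\Phi(r).
\end{equation}
The number $\kappa\in[0,+\infty]$ is an acceleration. Two Cucker--Smale agents approaching each other from a distance $r$ lose a relative speed $\Phi(r)$ on the way. If they are launched at this speed, the friction between them at the start is $\phi(r)\Phi(r)$.

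Let $\Pc$ be the set of compactly supported probability measures on $\R^{2d}$, and $\Pac$ the subset of absolutely continuous ones. We denote by $W_p$ the Wasserstein distance of order $p$. The kinetic counterpart of \eqref{eq:finite} is
\begin{equation} \label{eq:pde}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((\Psi[\mu]+u)\mu\big)=0,
\end{equation}
where $\Psi[\mu](z)=\int\psi(z'-z)\dd\mu(z')$.

\begin{Def}
Let $c\in(0,1]$, $M>0$ and $\mu(0)=\mu^0\in\Pc$. Let $u:[0,T]\times\R^{2d}\to\R^d$ be measurable in $t$ and Lipschitz in $z$ uniformly in $t$, and put $\omega(t)=\supp{u(t,\cdot)}$. The control $u$ is $(c,M)$-admissible if it meets the two following constraints at all times.

$\diamond$ \textbf{Sparsity}
\begin{equation} \label{eq:sparse}
\mu(t)(\omega(t))\le c ;
\end{equation}
$\diamond$ \textbf{Amplitude}
\begin{equation} \label{eq:amplitude}
\|u(t,\cdot)\|_{L^\infty}\le M .
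\end{equation}
\end{Def}

For $M=1$, these are the constraints of \cite{PRT} and \cite{BR}.

\begin{Def}
A measure in $\Pc$ is aligned if it is supported in $\R^d\times\{v^*\}$ for some $v^*$. We denote by $\Acal$ the set of aligned measures. \\
The set $\Ecal(M)$ of enforceable patterns consists of the measures $\mu^1\in\Pc$ with the following property: for all $\mu^0\in\Pac$, $c\in(0,1]$ and $\epsilon>0$, there are a time $T$ and a $(c,M)$-admissible control such that $W_1(\mu(T),\mu^1)<\epsilon$.
\end{Def}

Our main result is the following.

\begin{thm} \label{thm:main}
Let $\mu^0\in\Pc$ have no atoms, and let $\mu^1\in\Pc$. Assume that $\kappa=0$ or that $\mu^1$ is aligned. Then for all $c\in(0,1]$, $M>0$, $p\in[1,+\infty)$ and $\epsilon>0$, there are a time $T$ and a $(c,M)$-admissible control such that
\begin{equation*}
W_p(\mu(T),\mu^1)<\epsilon .
\end{equation*}
One can moreover impose either of the following.

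$(a)$ If $\kappa=0$ and $d\ge2$, the support of $\mu(T)$ lies in any prescribed connected open set $\Ocal\supset\supp{\mu^1}$.

$(b)$ If $\mu^1$ is aligned with velocity $v^*$, the support of $\mu(T)$ lies in $\R^d\times B(v^*,\epsilon)$.
\end{thm}

The set $\Ocal$ has to be connected in $(a)$, since a connected support stays connected. Statement $(b)$ requires no decay. It adds to the alignment theorem of \cite{BR} that the shape of the flock can be prescribed. For finitely many agents, the target is reached exactly.

\begin{thm} \label{thm:finite}
Assume that $\kappa=0$, and let $N\ge2$ and $M>0$. Any state of \eqref{eq:finite} can be steered to any other one in finite time by measurable controls with $|u_i|\le M$, at most one of which is non-zero at each time.
\end{thm}

To state the converse, denote by $(\bar x,\bar v)$ the barycenter of $\mu$ and set
\begin{equation*}
\Xcal(\mu)=\int|x-\bar x|\dd\mu , \qquad \Vcal(\mu)=\int|v-\bar v|\dd\mu .
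\end{equation*}

\begin{thm} \label{thm:converse}
Consider the Cucker--Smale model, and assume that $\kappa>0$.

$(a)$ Let $M<\kappa/576$. For each $\mu^0\in\Pc$ there is $R>0$ such that, for all times and all controls satisfying \eqref{eq:amplitude},
\begin{equation} \label{eq:barrier}
\Vcal(\mu(t))\le\tfrac1{64}\,\Phi\big(R+16\Xcal(\mu(t))\big).
\end{equation}
The same holds for the empirical measure of \eqref{eq:finite} if $|u_i|\le M$ for all $i$.

$(b)$ One has $\bigcap_{M>0}\Ecal(M)=\Acal$.

$(c)$ If $M<\kappa/576$ and $\Phi(r)\le2r\phi(r)$ for all $r$, then $\Ecal(M)=\Acal$.
\end{thm}

\begin{cor} \label{cor:CS}
For the Cucker--Smale model and any given $N\ge2$, the following are equivalent: $\kappa=0$; $\Ecal(M)=\Pc$ for all $M>0$; system \eqref{eq:finite} is exactly controllable with $|u_i|\le M$ for all $M>0$. \\
If $\phi(r)=k(1+r^2)^{-\beta/2}$, then for any fixed $k,M>0$,
\begin{equation*}
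\Ecal(M)=\Pc \ \text{ if } \beta>\tfrac12 , \qquad \Ecal(M)=\Acal \ \text{ if } 0\le\beta<\tfrac12 .
\end{equation*}
\end{cor}

Our $\beta$ is twice the exponent of \cite{CS}, and all free solutions flock when $\beta\le1$ (see \cite{HL}). For $1/2<\beta\le1$, the crowd thus always aligns when left alone, and yet an arbitrarily weak regulator can bring it close to any state. For $\beta=1/2$ the answer depends on the constants. One has $\Ecal(M)=\Acal$ if $k^2>288M$, while $(c,M)$-admissible controls approach every target if $k^2\le cM/(64\sqrt d)$, see Remark \ref{rmk:critical}. We do not settle the values of $k$ in between. Unlike the strategy of \cite{BR}, ours requires the knowledge of $\psi$, and we give no bound on $T$.

To our knowledge, the criterion $\kappa=0$ is new even for the finite-dimensional Cucker--Smale model. \cite{DMR} proved approximate controllability between general densities, for a continuity equation with a localized control, with no interactions and no prescribed amplitude. \cite{CKRT} steered finite self-propelled swarms to flocks and mills, with an amplitude above a threshold set by the forces. We borrow from them the ideas of cancelling the forces when these are small, and of using the control to replace the interaction by a more convenient one. For first-order models, the competition between a bounded control and the attraction to consensus was studied by \cite{PPT}.

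Section \ref{section:kinetic} collects properties of \eqref{eq:pde} and reduces sparse controls to small ones. Theorems \ref{thm:main} and \ref{thm:finite} are proved in Section \ref{section:proof}, whose fundamental step is to stop the time-reversed system, in which velocities repel each other. Theorem \ref{thm:converse} and Corollary \ref{cor:CS} are proved in Section \ref{section:converse}.

\section{Kinetic cooperative systems with small controls}
\label{section:kinetic}

\subsection{Flows and their stability}

We call \textit{field} a bounded map $u:[0,T]\times\R^{2d}\to\R^d$ which is measurable in $t$, and locally Lipschitz in $z$ uniformly in $t$. No sparsity is required. We denote by $\pi_\delta$ the projection of $\R^d$ onto the closed ball of radius $\delta$ centered at $0$.

For each field $u$ and each $\mu^0\in\Pc$, equation \eqref{eq:pde} has a unique weakly continuous solution with uniformly bounded support. It is the pushforward $\mu(t)=\T_t\#\mu^0$, where $\T_t$ is the flow of $(v,\Psi[\mu(t)]+u)$, a locally Lipschitz homeomorphism of $\R^{2d}$. If $K\supset\supp{\mu^0}$ is compact, then $\T_t(K)$ is bounded in terms of $K$, $L$, $T$ and $\|u\|_{L^\infty}$ only. This bound follows from $|\psi(x,v)|\le L|v|$ and Gronwall's lemma. It allows one to truncate $\psi$ and $u$, so that the standard Lipschitz theory applies (see e.g. \cite[Section 2]{PRT}). Note that $\mu(t)$ has no atoms if $\mu^0$ has none.

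\begin{prop} \label{prop:stability}
Let $\mu^0_m\to\mu^0$ weakly, all supports being in a compact set $K$. Let $u_m,u$ be fields with uniform bounds and uniform local Lipschitz constants, such that $\int_0^t(u_m-u)(s,z)\dd s\to0$ for all $(t,z)$. Then the corresponding flows satisfy $\T^m\to\T$ uniformly on $[0,T]\times K$.
\end{prop}

\textit{Proof:} Let $D_m(t)=\sup_K|\T^m_t-\T_t|$. All trajectories stay in a fixed ball. On this ball, $|\Psi[\mu_m(t)]-\Psi[\mu(t)]|$ is at most $C(D_m(t)+W_1(\mu^0_m,\mu^0))$. Hence
\begin{equation*}
D_m(t)\le C\int_0^tD_m(s)\dd s+CW_1(\mu_m^0,\mu^0)+E_m ,
\end{equation*}
where $E_m$ is the supremum of $|\int_0^t(u_m-u)(s,\T_s(z))\dd s|$ over $[0,T]\times K$. The integrals in the statement are equicontinuous in $(t,z)$, so they tend to $0$ locally uniformly. Freezing $\T_s(z)$ on the intervals of a fine time grid then shows that $E_m\to0$. We conclude by Gronwall's lemma. \hfill $\square$

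\subsection{Invariance of velocity balls}

\begin{prop} \label{prop:invariance}
Let $K\supset\supp{\mu^0}$ be compact, and let $m(t)$ be the maximum of $|v-w(t)|$ over $\T_t(K)$. If $u$ is a constant vector and $\dot w=u$, then $m$ is non-increasing. If $u=-\pi_\delta(v)$ and $w=0$, then $m(t)\to0$ as $t\to+\infty$.
\end{prop}

\textit{Proof:} At a maximum point $(x,v)$, one has $(v'-v)\cdot(v-w)\le0$ for all $(x',v')\in\supp{\mu(t)}$. Thus $\Psi[\mu(t)](x,v)\cdot(v-w)\le0$. Almost everywhere, this gives $\dot m\le0$ in the first case and $\dot m\le-\min\{\delta,m\}$ in the second. \hfill $\square$

\subsection{From small controls to sparse controls}

As in \cite{PRT} and \cite{BR}, we cut the crowd into slices of equal mass and visit them in turn. We combine this with the classical averaging of fast switching controls.

\begin{lem} \label{lem:slices}
Let $\mu\in\Pc$ have no atoms and let $n\ge1$. There are a unit vector $e$, a number $\tau\in[1,2]$ and levels $q_0<\dots<q_n$ such that $\ell(x,v)=e\cdot(x+\tau v)$ maps $\supp{\mu}$ into $[q_0,q_n]$, and $\mu(q_{i-1}<\ell<q_i)=1/n$ for all $i$.
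\end{lem}

\textit{Proof:} For $z\ne z'$, the polynomial $(e,\tau)\mapsto\ell(z-z')$ is not identically zero. The diagonal is $\mu\otimes\mu$-negligible. By Fubini's theorem, $\mu\otimes\mu(\ell(z)=\ell(z'))=0$ for almost every $(e,\tau)\in\R^d\times[1,2]$. For such a pair, $\ell\#\mu$ has no atoms. Normalize $e$ and take quantiles. \hfill $\square$

\begin{prop} \label{prop:sparse}
Let $\mu^0\in\Pc$ have no atoms, let $n=\lfloor1/c\rfloor+1$, and let $u$ be a field with $|u|\le M/n$. There are $(c,M)$-admissible controls whose flows converge to that of $u$, uniformly on $[0,T]\times\supp{\mu^0}$.
\end{prop}

\textit{Proof:} Let $\mu(\cdot)$ be the solution driven by $u$. For a fixed $t$, apply Lemma \ref{lem:slices} to $\mu(t)$. Enlarge the slices slightly, and extend the first and the last ones to half-spaces. Since $1/n<c$, we obtain closed sets $S_1,\dots,S_n$ of mass less than $c$, and a Lipschitz partition of unity $(\chi_i)$ with $\supp{\chi_i}\subset S_i$. The set
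\begin{equation*}
G=\{\nu\in\Pc \ : \ \nu(S_i)<c \ \text{ for all } i\}
\end{equation*}
contains $\mu(t)$. It is open for $W_1$, because the mass of a closed set is upper semicontinuous. By compactness, $[0,T]$ splits into finitely many closed intervals $I_j$ such that each $\mu(I_j)$ lies in one such set $G^j$, with partition of unity $(\chi^j_i)$.

Divide $I_j$ into $mn$ equal subintervals, and apply on them $u_m=n\chi_i^ju$, with $i$ running cyclically through $1,\dots,n$. Then $|u_m|\le M$. As $\sum_i\chi^j_i=1$, the Riemann--Lebesgue lemma shows that Proposition \ref{prop:stability} applies, so the flows converge. Each $\mu(I_j)$ is a compact subset of $G^j$. Hence, for large $m$, one has $\mu_m(t)\in G^j$ for all $t\in I_j$ and all $j$, which gives \eqref{eq:sparse}. A cut-off outside a large ball makes $u_m$ globally Lipschitz without changing the solution. \hfill $\square$

\section{Proof of Theorems \ref{thm:main} and \ref{thm:finite}}
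\label{section:proof}

In view of Proposition \ref{prop:sparse}, we fix $\delta>0$ and work with controls bounded by $\delta$. Our strategy is as follows.

\noindent\fbox{\parbox{0.93\linewidth}{
\textbf{Gather:} slow the crowd down and concentrate it near $N$ points.

\textbf{Place:} move these points slowly to suitable positions, in general very far apart.

\textbf{Launch:} drive them from these positions to an $N$-point approximation of the target.
}}

The last stage is the main difficulty, and we treat it first.

\subsection{Fundamental step: stopping the reversed system}
\label{subsection:fundamental}

We begin with a scalar estimate. It shows that an integrable interaction changes each velocity by a bounded amount, however long it acts.

\begin{lem} \label{lem:gap}
Let $x_i,v_i$ be real $C^1$ functions on $[0,T]$ with
\begin{equation*}
\dot x_i=v_i , \qquad \dot v_i=\frac1N\sum_{j=1}^Na_{ij}(t)(v_j-v_i),
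\end{equation*}
where $0\le a_{ij}\le g(x_i-x_j)$ for a function $g\ge0$ with $I=\int_\R g\in(0,+\infty)$. Then $|v_i(T)-v_i(0)|\le N^2I$ for all $i$.
\end{lem}

\textit{Proof:} Order the numbers $v_i(0)$, and cut the list at each gap larger than $NI$. This splits the agents into groups. The initial velocities of each group span an interval of length at most $(N-1)NI$.

Consider a time interval $[0,t]$ on which the intervals spanned by the groups stay disjoint. If $i$ and $j$ are in different groups, then $x_i-x_j$ is strictly monotone, and a change of variables gives $\int_0^ta_{ij}|v_i-v_j|\le I$. The interactions inside a group $A$ can neither increase $\max_Av_i$ nor decrease $\min_Av_i$. Hence each of these two numbers moves outwards by at most
\begin{equation*}
\frac1N\sum_{i\in A}\sum_{j\notin A}\int_0^ta_{ij}|v_i-v_j|\le\frac{NI}4 .
\end{equation*}
The gaps between groups thus remain larger than $NI/2$, and by continuity one can take $t=T$. Therefore $|v_i(T)-v_i(0)|\le(N-1)NI+NI/4$. \hfill $\square$

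\begin{prop} \label{prop:fundamental}
Assume that $\kappa=0$, and let $z^1_1,\dots,z_N^1\in\R^{2d}$. There is a trajectory of \eqref{eq:finite}, with $|u_i|\le\delta$, which starts from a state where all velocities vanish and ends at $(z_i^1)$. If the points $z_i^1$ are pairwise distinct, then so are the points $z_i(t)$ at all times.
\end{prop}

\textit{Proof:} Setting $y_i(t)=x_i(T-t)$ and $w_i(t)=-v_i(T-t)$ turns \eqref{eq:finite} into
\begin{equation} \label{eq:reversed}
\dot y_i=w_i , \quad \dot w_i=\frac1N\sum_{j}\psi(y_j-y_i,w_i-w_j)+u_i .
\end{equation}
We have to bring \eqref{eq:reversed} to rest from an arbitrary state. Note that $\kappa=0$ implies $\phi(r)\to0$ as $r\to+\infty$.

Let $\theta=\delta/(2\sqrt d)$, and let $P$ be the projection of $\R^d$ onto the cube $[-\theta,\theta]^d$. We first apply the feedback
\begin{equation} \label{eq:feedback}
u_i=-\frac1N\sum_jP\big(\psi(y_j-y_i,w_i-w_j)\big),
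\end{equation}
which satisfies $|u_i|\le\delta/2$. The closed loop is locally Lipschitz with linear growth, so its solution is global.

Fix one coordinate. In steps $(1)$ to $(3)$, we write $y_i,w_i$ for this coordinate only. The feedback replaces each scalar pair force $f$ by $\mathrm{sign}(f)(|f|-\theta)_+$. Since $\phi$ is non-increasing, we obtain
\begin{equation} \label{eq:scalar}
\dot w_i=\frac1N\sum_ja_{ij}(w_i-w_j), \quad 0\le a_{ij}\le\phi(|y_i-y_j|),
\end{equation}
together with the property
\begin{equation} \label{eq:dead}
\phi(|y_i-y_j|)\,|w_i-w_j|\le\theta \ \Longrightarrow \ a_{ij}=0 .
\end{equation}

$(1)$ \textit{The velocities are bounded.} Let $D(t)=\max_{i,j}|w_i(t)-w_j(t)|$. Since $\kappa=0$, there is $R>0$ such that
\begin{equation*}
\phi(R)\bar D\le\theta , \quad \text{where} \quad \bar D=D(0)+1+4N^2\Phi(R).
\end{equation*}
Suppose that $D\le\bar D$ on $[0,t]$. By \eqref{eq:dead}, on this interval $a_{ij}$ vanishes whenever $|y_i-y_j|\ge R$. We reverse time on $[0,t]$ and apply Lemma \ref{lem:gap} with $g(x)=\phi(|x|)\mathbf 1_{|x|\le R}$. This gives
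\begin{equation} \label{eq:bounded}
|w_i(t)-w_i(0)|\le2N^2\Phi(R),
\end{equation}
whence $D(t)\le\bar D-1$. So $D$ never reaches $\bar D$, and \eqref{eq:bounded} holds for all $t$.

$(2)$ \textit{The velocities converge.} Suppose not. Among the non-convergent velocities, choose $w_i$ with the largest upper limit, denoted by $b$. If $w_j$ converges to a limit larger than $b$, then $y_j-y_i\to+\infty$. By $(1)$ and \eqref{eq:dead}, $a_{ij}=0$ for large $t$. Every other $w_j$ has upper limit at most $b$, so that $w_j\le b+\frac\theta{2L}$ for large $t$.

Thus, if $t$ is large and $w_i(t)\ge b-\frac\theta{2L}$, then \eqref{eq:dead} gives $a_{ij}=0$ for all $j$ with $w_j>w_i$. By \eqref{eq:scalar}, $\dot w_i(t)\ge0$. Now $w_i$ exceeds $b-\frac\theta{2L}$ at arbitrarily large times. It is therefore eventually non-decreasing, hence convergent, a contradiction.

$(3)$ \textit{The velocities are eventually constant.} If $w_i$ and $w_j$ have different limits, then $|y_i-y_j|\to+\infty$. Otherwise $w_i-w_j\to0$. In both cases, \eqref{eq:dead} gives $a_{ij}=0$ for large $t$.

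$(4)$ \textit{Braking.} We return to vectors. After some time $t_1$, each $w_i$ equals a constant $\bar w_i\in\R^d$. By increasing $t_1$, we may assume that for each pair with $\bar w_i\ne\bar w_j$ and all $r\ge0$, the vector $y_{ij}(r)=y_i(t_1)-y_j(t_1)+r(\bar w_i-\bar w_j)$ satisfies
\begin{equation} \label{eq:far}
y_{ij}(r)\ne0 , \qquad \phi(|y_{ij}(r)|)\,|\bar w_i-\bar w_j|\le\delta/2 .
\end{equation}
At time $t_1$ we drop \eqref{eq:feedback}, and prescribe $w_i(t_1+t)=(1-t/t_2)\bar w_i$ for $t\in[0,t_2]$, with $t_2>2\max_i|\bar w_i|/\delta$. The relative positions stay on the half-lines $y_{ij}(r)$, and agents with equal velocities do not interact. By \eqref{eq:far}, the control needed in \eqref{eq:reversed} is at most $\delta/2+\delta/2$. At time $t_1+t_2$, the system is at rest.

Assume finally that the initial states are distinct. On $[0,t_1]$, once the curves $(y_j,w_j)$ are regarded as given, all agents solve the same locally Lipschitz equation. So they stay distinct. Afterwards, pairs with $\bar w_i=\bar w_j$ keep a constant relative state, and the other pairs stay apart by \eqref{eq:far}. \hfill $\square$

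To control the whole support, we also have to launch the agents which lie between the $N$ clusters.

\begin{lem} \label{lem:test}
Assume that $\kappa=0$. Let $\nu=\frac1N\sum_j\delta_{(b_j,0)}$, and let $\T$ be the flow associated with $\nu$ and with the field $u=\pi_\delta(2Lv)$. Then $\nu$ is stationary. For any compact $K\subset\R^{2d}$ and any $\eta>0$, one has $\T_t^{-1}(K)\subset\{|v|\le\eta\}$ for large $t$.
\end{lem}

\textit{Proof:} The first claim is clear. The reversed characteristics satisfy $\dot y=w$ and $\dot w=\bar\xi w-\pi_\delta(2Lw)$, where $0\le\bar\xi\le\frac1N\sum_j\phi(|y-b_j|)$. Hence $y$ moves along a straight line in a fixed direction, and its speed $\sigma=|w|$ satisfies
\begin{equation*}
\dot\sigma=\bar\xi\sigma-\min\{\delta,2L\sigma\}.
\end{equation*}
Let $\sigma_0=\max_K|v|$. Choose $R$ such that $\phi(R)\sigma_1\le\delta/2$, where $\sigma_1=\sigma_0+1+2\Phi(R)$. As long as $\frac\delta{2L}\le\sigma\le\sigma_1$, the points $b_j$ at distance larger than $R$ contribute at most $\delta/2$ to $\bar\xi\sigma$. Moreover, the integral of $\phi(|y-b_j|)\mathbf 1_{|y-b_j|\le R}$ along any line is at most $2\Phi(R)$. Therefore
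\begin{equation*}
\sigma(t)\le\sigma_0+2\Phi(R)-\delta t/2 .
\end{equation*}
So $\sigma$ never reaches $\sigma_1$, and it is at most $\frac\delta{2L}$ after a time which is uniform on $K$. From then on, $\dot\sigma\le-L\sigma$. \hfill $\square$

\subsection{Gathering and placing a slow crowd}
\label{subsection:slow}

No decay of $\phi$ is used in this section. Fix $\mu^0\in\Pc$ without atoms. Let $\nu\in\Pc$ and let $K\supset\supp{\nu}$ be compact. We say that $(\nu,K)$ is \textit{attainable} if fields bounded by $\delta$ steer $\mu^0$ to measures $\mu_m$ such that
\begin{equation*}
\mu_m\to\nu \ \text{ weakly}, \qquad \sup_{z\in\supp{\mu_m}}\mathrm{dist}(z,K)\to0 .
\end{equation*}
This notion has two properties.

$\diamond$ \textbf{Composition.} Let $(\nu,K)$ be attainable, and let $\T$ be the flow associated with $\nu$ and with a field bounded by $\delta$. Then $(\T_t\#\nu,\T_t(K))$ is attainable. This follows from Proposition \ref{prop:stability}, applied on a compact neighborhood of $K$.

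$\diamond$ \textbf{Closure.} Let $(\nu_m,K_m)$ be attainable, with $\nu_m\to\nu$ weakly and $\sup_{K_m}\mathrm{dist}(\cdot,K)\to0$. Then $(\nu,K)$ is attainable, by a diagonal argument.

Fix a smooth function $\alpha:\R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,+\infty)$. Fix also a smooth function $\zeta$ supported in $[-1,1]$, with $\zeta(0)=0$ and $\zeta'(0)=1$. Let $C_0\ge1$ bound $|\zeta'|$ and $|\zeta''|$, and set
\begin{equation} \label{eq:eta}
\eta=\frac{\delta}{(1+2L)(C_0+2)} .
\end{equation}

\begin{prop} \label{prop:slow}
Let $\gamma\subset\{|v|\le\eta\}$ be a compact path-connected set containing $z_1,\dots,z_N$, and let $\nu=\frac1N\sum_i\delta_{z_i}$. If $d\ge2$, then $(\nu,\gamma)$ is attainable. If $d=1$, then $(\nu,K)$ is attainable for some compact set $K$.
\end{prop}

\textit{Proof:} $(1)$ \textit{Gathering on a segment.} By Proposition \ref{prop:invariance}, we first steer $\mu^0$ to a measure supported in $\{|v|\le\eta\}$. Apply Lemma \ref{lem:slices} to this measure, with $n=N$. Let $J=[q_0,q_N]$, and let $s_i$ be the midpoint of $[q_{i-1},q_i]$. Choose a Lipschitz function $h:\R\to[-1,1]$ which vanishes at all $q_i$ and $s_i$, is positive on each $(q_{i-1},s_i)$ and is negative on each $(s_i,q_i)$. With $y^\perp=y-(e\cdot y)e$, set
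\begin{equation*}
g(y)=\frac\eta2\big(h(e\cdot y)e-\pi_1(y^\perp)\big).
\end{equation*}
Let $\mu(t)$ be the image of the crowd under the flow of
\begin{equation} \label{eq:gather}
\dot x=v , \qquad \dot v=F(x,v)=\frac{g(x+\tau v)-v}\tau .
\end{equation}
Since $|g|\le\eta$, the bound $|v|\le\eta$ is preserved. On $\supp{\mu(t)}$, we thus have $|F-\Psi[\mu(t)]|\le(2+2L)\eta\le\delta$. Hence $\mu(\cdot)$ solves \eqref{eq:pde} for the field $\pi_\delta(F-\Psi[\mu(t)])$.

Along \eqref{eq:gather}, the variable $y=x+\tau v$ satisfies $\dot y=g(y)$. So $y^\perp\to0$ uniformly on the support, and $e\cdot y$ stays in $J$. On the $i$-th slice, which has mass $1/N$, $e\cdot y$ tends to $s_i$. After a long time we replace $g$ by $0$. Then $y$ is frozen and $v\to0$ uniformly. This proves that $(\nu_0,K_0)$ is attainable, where
\begin{equation*}
\nu_0=\frac1N\sum_i\delta_{(s_ie,0)} , \qquad K_0=\{(se,0) : s\in J\}.
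\end{equation*}

$(2)$ \textit{Moving the segment.} There is a continuous map from $J$ into $\gamma$ sending each $s_i$ to $z_i$. Approximate it uniformly by a smooth map $(X,V)$ with $|V|\le\eta$. For $t\in[0,T]$, $s\in J$ and $a,b\in\R^d$, define
\begin{equation*}
\begin{aligned}
x(t,s)={}&se+\alpha(t/T)(X(s)-se)+\zeta(t-T)V(s)\\
&+\alpha(t)\,s\,(a+tb),
\end{aligned}
\end{equation*}
and $\Gamma=(x,\partial_tx)$. We take $T\ge3$ large, independently of the approximation, and then $(a,b)$ small. In this way $|\partial_tx|$ and $|\partial_t^2x|$ are at most $(C_0+2)\eta$. One has $\Gamma(0,s)=(se,0)$, and $\Gamma(T,\cdot)\to(X,V)$ uniformly as $(a,b)\to0$.

Let $S=J$ if $d\ge2$, and $S=\{s_1,\dots,s_N\}$ if $d=1$. We claim that for almost every small $(a,b)$ there is $c_0>0$ such that
\begin{equation} \label{eq:embedding}
|\Gamma(t,s)-\Gamma(t,s')|\ge c_0|s-s'|
\end{equation}
for all $t\in[0,T]$ and $s,s'\in S$. For $t\le1$ this is clear, since $x(t,s)=s(e+\alpha(t)(a+tb))$. For $t\ge1$,
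\begin{equation*}
\Gamma(t,s)-\Gamma(t,s')=(s-s')\big[Q(t,s,s')+(a+tb,b)\big],
\end{equation*}
where $Q=(Q_x,Q_v)$ is smooth and does not depend on $(a,b)$. The bracket vanishes only if $(a,b)=(tQ_v-Q_x,-Q_v)$. If $d\ge2$, these values form a smooth image of a three-dimensional set in $\R^{2d}$. If $d=1$, they form finitely many smooth curves in $\R^2$. In both cases they are negligible. For any other $(a,b)$, the bracket is bounded away from $0$ on the compact set $[1,T]\times S\times S$, which proves the claim.

By \eqref{eq:embedding}, the map $(t,s)\mapsto(t,\Gamma(t,s))$ is bi-Lipschitz on $[0,T]\times S$. With $\nu_t=\frac1N\sum_i\delta_{\Gamma(t,s_i)}$, the formula
\begin{equation*}
u(t,\Gamma(t,s))=\partial_t^2x(t,s)-\Psi[\nu_t](\Gamma(t,s))
\end{equation*}
thus defines a Lipschitz function on its image, bounded by $\delta$ in view of \eqref{eq:eta}. Extend each component to a Lipschitz function on $[0,T]\times\R^{2d}$, and compose with $\pi_\delta$. The flow associated with $\nu_0$ and with this field sends $(se,0)$ to $\Gamma(t,s)$ for all $s\in S$.

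By composition, $(\nu_T,\T_T(K_0))$ is attainable. If $d\ge2$, then $\T_T(K_0)=\Gamma(T,J)$. If $d=1$, then $\T_T(K_0)$ lies in a compact set depending only on $K_0$, $L$, $T$ and $\delta$. We conclude by closure, letting $(a,b)$ and the approximation error tend to $0$. \hfill $\square$

\subsection{Proof of Theorem \ref{thm:main}}

Take $\delta=M/n$, with $n=\lfloor1/c\rfloor+1$. The conclusions of the theorem are preserved by uniformly small perturbations of the flow on $\supp{\mu^0}$. By Proposition \ref{prop:sparse}, it is enough to obtain them with a field bounded by $\delta$. Recall also that, for measures supported in a fixed compact set, weak convergence implies convergence in $W_p$.

$\diamond$ \textit{Assume that $\kappa=0$.} If no set $\Ocal$ is prescribed, take $\Ocal=\R^{2d}$. Choose distinct points $z_1^1,\dots,z_N^1\in\Ocal$ whose empirical measure $\nu^1$ satisfies $W_p(\nu^1,\mu^1)<\epsilon$. Choose a compact curve $\gamma^1\subset\Ocal$ through these points.

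Proposition \ref{prop:fundamental} gives pairwise distinct trajectories $z_i(t)$, with controls $u_i(t)$, which lead from points $(b_i,0)$ to the points $z_i^1$. For a small $r>0$, they are driven by the field
\begin{equation*}
u(t,z)=\sum_iu_i(t)\Big(1-\frac{|z-z_i(t)|}r\Big)_+ ,
\end{equation*}
which is bounded by $\delta$ since the terms have disjoint supports. Let $\nu=\frac1N\sum_i\delta_{(b_i,0)}$, and let $\gamma'$ be the preimage of $\gamma^1$ under the final map of the flow associated with $\nu$ and $u$.

Before $u$, we apply the field of Lemma \ref{lem:test}. We do so for a time long enough for the preimage $\gamma$ of $\gamma'$ to lie in $\{|v|\le\eta\}$. The concatenated flow sends $\nu$ to $\nu^1$ and $\gamma$ to $\gamma^1$, and $\gamma$ is a curve through the points $(b_i,0)$. By Proposition \ref{prop:slow} and composition, $(\nu^1,\gamma^1)$ is attainable if $d\ge2$. If $d=1$, then $(\nu^1,K)$ is attainable for some compact $K$. This proves the theorem in this case, including $(a)$.

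$\diamond$ \textit{Assume that $\mu^1$ is aligned with velocity $v^*$.} Choose points $(x_i,v^*)$ whose empirical measure $\nu^1$ satisfies $W_p(\nu^1,\mu^1)<\epsilon$. Fix $T'>|v^*|/\delta$, and let $\nu$ be the empirical measure of the points $(x_i-T'v^*/2,0)$. By Proposition \ref{prop:slow}, $(\nu,K)$ is attainable for some compact $K$.

We now use Proposition \ref{prop:invariance} twice. The field $-\pi_\delta(v)$ leaves $\nu$ fixed and brings $K$ into $\{|v|\le\epsilon/2\}$. The constant field $v^*/T'$, applied during a time $T'$, then sends $\nu$ to $\nu^1$ and the image of $K$ into $\{|v-v^*|\le\epsilon/2\}$. Composition proves the theorem in this case, including $(b)$. \hfill $\square$

\begin{rmk} \label{rmk:critical}
For a given pair $(c,M)$, Theorem \ref{thm:main} remains true if $\kappa=0$ is replaced by $\sup_r\phi(r)\Phi(r)\le cM/(32\sqrt d)$. Indeed, $\phi$ still tends to $0$, and $\delta\ge cM/2$ gives $\phi\Phi\le\theta/8<\delta/4$. This is enough to choose $R$ in Lemma \ref{lem:test}. It only remains to redo step $(1)$ of Proposition \ref{prop:fundamental}. \\
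Let $H$ be the largest total variation of the functions $w_i$ on $[0,t]$. Consider a maximal subinterval on which $w_i\ne w_j$, and let $m$ be the supremum of $|w_i-w_j|$ on it. If $Lm\le\theta$, then $a_{ij}=0$ there. Otherwise, take $r$ with $\phi(r)=\theta/m$. By \eqref{eq:dead}, the integral of $a_{ij}|w_i-w_j|$ over the subinterval is at most $2\Phi(r)=2m\phi(r)\Phi(r)/\theta\le m/4$. For a given pair, the numbers $m$ add up to at most $D(0)+2H$. Hence $H\le(D(0)+2H)/4$, that is $H\le D(0)/2$, and the velocities are bounded.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:finite}}

Take $\delta=M/(2N)$, and let $z^0,z^1\in\R^{2dN}$ be the two states. Proposition \ref{prop:fundamental} joins a state $(b_i,0)_i$ to $z^1$. By Proposition \ref{prop:invariance}, the feedback $u_i=-\pi_\delta(v_i)$ brings $z^0$ to a state $(x_i',v_i')_i$ with $|v_i'|\le\eta$. These two intermediate states are joined by
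\begin{equation*}
x_i(t)=x_i'+\alpha(t/T')(b_i-x_i')-\zeta(-t)v_i' , \quad t\in[0,T'].
\end{equation*}
By \eqref{eq:eta}, this motion needs controls bounded by $\delta$ if $T'\ge3$ is large. We obtain a trajectory $x(\cdot)$ from $z^0$ to $z^1$, defined on some interval $[0,T]$ with $T\ge3$, with $|u_i|\le\delta$.

For $q=(q^x,q^v)\in\R^{2dN}$, the curve
\begin{equation*}
x(t)+\alpha(t/T)q^x+\zeta(t-T)q^v
\end{equation*}
joins $z^0$ to $z^1+q$. Its control $u^q$, read from \eqref{eq:finite}, depends continuously on $q$ in $L^\infty$. Hence $|u_i^q|\le M/N$ for $q$ in a small closed ball $B$ centered at $0$.

Divide $[0,T]$ into $mN$ equal intervals. On each of them, apply $Nu_i^q$ to the agent $i$ alone, with $i$ running cyclically. The final state $F_m(q)$ is continuous in $q$. The family $\{u^q:q\in B\}$ is compact in $L^\infty$. So the Riemann--Lebesgue and Gronwall lemmas give $F_m(q)\to z^1+q$, uniformly on $B$. For large $m$, the map $q\mapsto q+z^1-F_m(q)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, at which $F_m(q)=z^1$. \hfill $\square$

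\section{Proof of Theorem \ref{thm:converse}}
\label{section:converse}

In this section $\xi(x,v)=\phi(|x|)$. The idea of comparing velocities with $\Phi$ comes from \cite{HL}. An estimate on the diameters of the support would not be enough here, because a measure close to the target may have a little mass very far away. We therefore use a bound which depends on the position of each agent.

\subsection{An invariant region}

We write $\Xcal,\Vcal$ for $\Xcal(\mu(t)),\Vcal(\mu(t))$. Given $R>0$, we set
\begin{equation*}
\rho=R+16\Xcal , \quad r=2|x-\bar x| , \quad \ell=\max\{r,\rho\}.
\end{equation*}
Note that
\begin{equation} \label{eq:moment}
\int r\dd\mu(t)\le\rho/8 .
\end{equation}

\begin{prop} \label{prop:region}
Let $0<\lambda\le1/72$, and assume that $\lambda\phi\Phi>8M$ on $[R,+\infty)$. If $|v-\bar v|<\lambda\Phi(R)$ on $\supp{\mu^0}$, then for any control bounded by $M$ and all $t$,
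\begin{equation} \label{eq:region}
|v-\bar v|<\lambda\Phi(\ell) \ \text{ on } \supp{\mu(t)} , \quad \Vcal\le\tfrac98\lambda\Phi(\rho).
\end{equation}
The same holds for \eqref{eq:finite} with $|u_i|\le M$.
\end{prop}

\textit{Proof:} The function $\Phi$ is concave and $\Phi(0)=0$, so $\Phi(s)/s$ is non-increasing and $s\phi(s)\le\Phi(s)$. In particular $\Phi(\ell)\le\Phi(\rho)(1+r/\rho)$. By \eqref{eq:moment}, the first bound in \eqref{eq:region} implies the second, even when it is not strict.

Suppose that the first bound fails for the first time at $t_*>0$, along a characteristic $(x(t),v(t))$. The interactions are symmetric, so $|\dot{\bar v}|\le M$. Also $|\dot\Xcal|\le\Vcal$. Let $e=(v-\bar v)/|v-\bar v|$. For almost every $t$ near $t_*$, the derivative of $|v-\bar v|-\lambda\Phi(\ell)$ is at most
\begin{equation} \label{eq:derivative}
\Psi[\mu](x,v)\cdot e+2M+\lambda\phi(\ell)\max\{2|v-\bar v|,16\Vcal\}.
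\end{equation}
This expression is continuous in $t$. To reach a contradiction, it is enough to show that it is negative at $t_*$.

At time $t_*$, put $h=\lambda\Phi(\ell)=|v-\bar v|$. For another point $(x',v')$ of the support, define $r'$, $\ell'$ and $h'=\lambda\Phi(\ell')$ in the same way, and let $f=(v'-v)\cdot e$. Then $\int f\dd\mu=-h$ and $-h'-h\le f\le h'-h$. We write
\begin{equation*}
\Psi[\mu](x,v)\cdot e=-\phi(\ell)h+\int\big(\phi(|x-x'|)-\phi(\ell)\big)f\dd\mu .
\end{equation*}

$\diamond$ If $r'\le\ell$, then $|x-x'|\le\ell$ and $h'\le h$. The integrand is non-positive.

$\diamond$ If $r'>\ell$, then $\ell'=r'$ and $|x-x'|\ge(r'-\ell)/2$. Moreover $h'-h\le\lambda\phi(\ell)(r'-\ell)$ and $h'\le hr'/\ell$. Hence
\begin{equation*}
\begin{aligned}
\phi(|x-x'|)f&\le\lambda\phi(\ell)\,(r'-\ell)\,\phi\big(\tfrac{r'-\ell}2\big)\\
&\le2\lambda\phi(\ell)\Phi(r')\le2\phi(\ell)h\,r'/\ell ,\\
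-\phi(\ell)f&\le\phi(\ell)(h+h')\le2\phi(\ell)h\,r'/\ell .
\end{aligned}
\end{equation*}

Together with \eqref{eq:moment}, this gives $\Psi[\mu](x,v)\cdot e\le-\frac12\phi(\ell)h$. Since $\Vcal\le\frac98h$, the expression \eqref{eq:derivative} is at most
\begin{equation*}
2M-\big(\tfrac12-18\lambda\big)\phi(\ell)h\le2M-\tfrac\lambda4\phi(\ell)\Phi(\ell)<0 .
\end{equation*}
Only the bound on the control along each trajectory was used, so the proof applies to \eqref{eq:finite} as well. \hfill $\square$

\subsection{Proof of Theorem \ref{thm:converse} and of Corollary \ref{cor:CS}}

The functionals $\Xcal$ and $\Vcal$ are continuous for $W_1$, and $\Vcal$ vanishes exactly on $\Acal$. By Theorem \ref{thm:main}, $\Acal\subset\Ecal(M)$ for all $M$.

$(a)$ Since $(\Phi^2)'=2\phi\Phi$ and $\kappa>0$, the function $\Phi$ is unbounded. So Proposition \ref{prop:region} applies with $\lambda=1/72$ and $R$ large, and it gives \eqref{eq:barrier}.

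$(b)$ Since $\kappa>0$, the function $\phi$ is positive and $\kappa_1=\inf_{r\ge1}\phi(r)\Phi(r)>0$. Let $\mu^1\notin\Acal$. Choose $\lambda\in(0,1/72]$ such that
\begin{equation*}
\tfrac98\lambda\Phi\big(1+16\Xcal(\mu^1)\big)<\Vcal(\mu^1).
\end{equation*}
Take $M<\lambda\kappa_1/8$, and $\mu^0\in\Pac$ with $|v-\bar v|<\lambda\Phi(1)$ on its support. By Proposition \ref{prop:region} with $R=1$, the measure $\mu^1$ cannot be approached from $\mu^0$. Hence $\mu^1\notin\Ecal(M)$.

$(c)$ Take $\lambda=1/72$, and $R$ such that $\phi\Phi>576M$ on $[R,+\infty)$. Let $c\le1/9$ and $\vartheta=\sqrt{cM}$. Choose $\mu^0\in\Pac$ with $|v-\bar v|<\min\{\lambda\Phi(R),\vartheta\sqrt R\}$ on its support, so that \eqref{eq:region} holds. We claim that, for any $(c,M)$-admissible control,
\begin{equation} \label{eq:sqrt}
\Vcal<\vartheta\sqrt\rho=\sqrt{cM(R+16\Xcal)}
\end{equation}
at all times. As $R$ does not depend on $c$, this excludes any given $\mu^1\notin\Acal$ when $c$ is small.

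Let $\hat v=(v-\bar v)/|v-\bar v|$, with $\hat v=0$ if $v=\bar v$. By \eqref{eq:sparse} and \eqref{eq:amplitude}, $\int|u|\dd\mu\le\vartheta^2$. Symmetrizing the interaction term, we get for almost every $t$
\begin{equation*}
\dot\Vcal\le2\vartheta^2-\frac12\iint\phi(|x-x'|)(\hat v-\hat v')\cdot(v-v')\dd\mu\dd\mu ,
\end{equation*}
where the integrand is non-negative.

Put $a=36\vartheta/\sqrt\rho$. One has $2\rho\phi(\rho)^2\ge\phi(\rho)\Phi(\rho)>576M$ and $a^2\rho\le144M$, so $a<\phi(\rho)$. Take $A>\rho$ with $\phi(A)=a$, or $A=+\infty$ if there is no such number. Let $B=\{r\le A\}$. Then $\phi(|x-x'|)\ge a$ on $B\times B$, and $\mu(B)\ge7/8$ by \eqref{eq:moment}. If $A$ is finite, \eqref{eq:moment} and \eqref{eq:region} give
\begin{equation*}
\int_{B^c}|v-\bar v|\dd\mu\le\lambda\frac{\Phi(A)}A\,\frac\rho8\le\frac{a\rho}{288},
\end{equation*}
and otherwise this integral is zero. Since $v-\bar v$ has zero mean,
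\begin{equation*}
\begin{aligned}
&\frac12\iint_{B\times B}(\hat v-\hat v')\cdot(v-v')\dd\mu\dd\mu\\
&\quad=\mu(B)\int_B|v-\bar v|\dd\mu+\int_B\hat v\dd\mu\cdot\int_{B^c}(v-\bar v)\dd\mu\\
&\quad\ge\mu(B)\Big(\Vcal-\frac{a\rho}{144}\Big).
\end{aligned}
\end{equation*}
Using $|\dot\rho|\le16\Vcal$, we obtain almost everywhere
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\big(\Vcal-\vartheta\sqrt\rho\big)\le2\vartheta^2-\frac{7a}8\Big(\Vcal-\frac{a\rho}{144}\Big)_++\frac{8\vartheta\Vcal}{\sqrt\rho}.
\end{equation*}
The right-hand side is continuous in $t$. When $\Vcal=\vartheta\sqrt\rho$, it equals $(2-\frac{189}8+8)\vartheta^2<0$. Since \eqref{eq:sqrt} holds initially, there is no first time at which it fails. This proves Theorem \ref{thm:converse}. \hfill $\square$

The equivalences of Corollary \ref{cor:CS} follow from Theorems \ref{thm:main}, \ref{thm:finite} and \ref{thm:converse}$(a)$, because \eqref{eq:barrier} excludes the states with given positions and sufficiently spread velocities. Let now $\phi(r)=k(1+r^2)^{-\beta/2}$. Then $\kappa=0$ for $\beta>1/2$ and $\kappa=+\infty$ for $\beta<1/2$, while $\kappa=\sup\phi\Phi=2k^2$ for $\beta=1/2$. Moreover $(r\phi)'\ge(1-\beta)\phi$, so that $\Phi(r)\le2r\phi(r)$ when $\beta\le1/2$. Theorem \ref{thm:main} and Theorem \ref{thm:converse}$(c)$ give the second part of the corollary. Theorem \ref{thm:converse}$(c)$ and Remark \ref{rmk:critical} give the two statements on $\beta=1/2$ made in the introduction. \hfill $\square$

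\begin{thebibliography}{9}

\bibitem[Bonnet and Rossi(2017)]{BR}
B. Bonnet and F. Rossi (2017).
Sparse control of kinetic cooperative systems to approximate alignment.
arXiv preprint, March 2017.

\bibitem[Caponigro et~al.(2015)]{CFPT}
M. Caponigro, M. Fornasier, B. Piccoli and E. Tr\'elat (2015).
Sparse stabilization and control of alignment models.
\emph{Math. Models Methods Appl. Sci.}, 25(3), 521--564.

\bibitem[Caponigro et~al.(2017)]{CPRT}
M. Caponigro, B. Piccoli, F. Rossi and E. Tr\'elat (2017).
Mean-field sparse Jurdjevic--Quinn control.
\emph{Math. Models Methods Appl. Sci.}, 27(7), 1223--1253.

\bibitem[Carrillo et~al.(2022)]{CKRT}
J.A. Carrillo, D. Kalise, F. Rossi and E. Tr\'elat (2022).
Controlling swarms toward flocks and mills.
\emph{SIAM J. Control Optim.}, 60(3). arXiv:2103.07304.

\bibitem[Cucker and Smale(2007)]{CS}
F. Cucker and S. Smale (2007).
Emergent behavior in flocks.
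\emph{IEEE Trans. Automat. Control}, 52(5), 852--862.

\bibitem[Duprez et~al.(2019)]{DMR}
M. Duprez, M. Morancey and F. Rossi (2019).
Approximate and exact controllability of the continuity equation with a localized vector field.
\emph{SIAM J. Control Optim.}, 57(2). arXiv:1710.09287.

\bibitem[Ha and Liu(2009)]{HL}
S.-Y. Ha and J.-G. Liu (2009).
A simple proof of the Cucker--Smale flocking dynamics and mean-field limit.
\emph{Commun. Math. Sci.}, 7(2), 297--325.

\bibitem[Piccoli et~al.(2019)]{PPT}
B. Piccoli, N. Pouradier Duteil and E. Tr\'elat (2019).
Sparse control of Hegselmann--Krause models: black hole and declustering.
\emph{SIAM J. Control Optim.}, 57(4), 2628--2659.

\bibitem[Piccoli et~al.(2015)]{PRT}
B. Piccoli, F. Rossi and E. Tr\'elat (2015).
Control to flocking of the kinetic Cucker--Smale model.
\emph{SIAM J. Math. Anal.}, 47(6), 4685--4719. arXiv:1411.4687.

\end{thebibliography}

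\end{document}
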